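# A Short Convergence Proof for Bayesian Source Seeking on Finite Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the max probability algorithm, a Bayesian strategy that steers a mobile agent toward the source of a noisy signal. The search space is finite, the agent can reach and wait at every location, and the environment is drawn from the agent's prior. Suppose that a target location exists almost surely and that repeated measurements at a location yield a strongly consistent estimate of the signal there. Mishra, Astudillo, Frazier, and Zhang showed that the agent then converges to a target with probability one. We give a shorter and more elementary proof of this theorem in the same generality. It uses no martingale convergence theorem and never takes a limit of posterior probabilities. Instead, it tracks the margin by which the current destination clears the algorithm's threshold for reconsidering it. A telescoping sum then shows that the expected number of such reconsiderations is at most $c/(1-\alpha)$, where $c$ is the number of locations and $\alpha\in(0,1)$ is the algorithm's hyperparameter.

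**Keywords:** Source Seeking, Bayesian Search, Almost Sure Convergence, Potential Functions

## 1. Introduction

A robot looking for a chemical leak or a radioactive object must choose its route from the measurements it collects along the way. These measurements are often sparse and noisy, and their mean may have several local maxima.

Methods that climb an estimated gradient (Liu and Krstic, 2010; Azuma et al., 2012) can be trapped in such fields. Bayesian methods (Vergassola et al., 2007; Mishra and Zhang, 2016) use a global model of the signal, but their trajectories are harder to analyze. Mishra et al. (2023) introduced a Bayesian method, the *max probability algorithm*, with a convergence guarantee. On a finite, connected search space, the agent converges to a target almost surely under the Bayesian model, provided that a target exists and the signal at a location can be consistently estimated by waiting there. Their proof, the only earlier one we know of, obtains limits of the posterior probabilities from the martingale convergence theorem and studies the algorithm through these limits, in five lemmas. Appendix A reviews other related work.

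We show that these limits are not needed. The algorithm keeps its destination until the destination's posterior probability falls below a threshold, and then it *resets* both. Consider the margin between the probability and the threshold. A new measurement leaves its expectation unchanged, a reset raises it by a fixed amount or more, and it never exceeds one. Hence there are finitely many resets, and the agent comes to rest. The data then reveal whether it rests at a target. But the threshold guarantees a positive chance of success conditional on any event of positive probability that the data determine. So failure has probability zero.

This paper makes two contributions:

- We reprove Theorem 1 of Mishra et al. (2023), under its original assumptions, from elementary properties of conditional expectation and the monotone class theorem.
- In the course of the proof, we bound the expected number of resets by $c/(1-\alpha)$ whenever one of the $c$ locations is almost surely a target. The original proof shows only that the number of resets is almost surely finite.

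Sections 2 and 3 recall the model and the algorithm. Section 4 contains the entire proof and compares it with the original. Section 5 concludes.

## 2. Problem formulation

We use the model of Mishra et al. (2023). The search space is a finite set $\mathbb X\subset\mathbb R^d$ with $c$ elements. An unknown state $\theta\in\Theta$ is drawn from a prior $p$ and determines a signal parameter $R(x;\theta)\in\Lambda$ at each location $x$. The agent starts at $x_0$. At time $n\ge1$, it occupies a location $x_n$, chosen from its earlier measurements, and records $y_n\in\mathbb R^l$. Given $\theta$ and the past, $y_n$ has distribution $L(\,\cdot\,;R(x_n;\theta))$. Both $R$ and $L$ are known.

For a known set $S^*\subset\Lambda$, the *target set* is
$$X^*(\theta)=\{x\in\mathbb X: R(x;\theta)\in S^*\}.$$
The probability $\mathbf P$ and the expectation $\mathbf E$ refer to the joint law of $\theta$ and the measurements. So that limits and probabilities make sense, $\Lambda$ is understood to be a separable metric space, $S^*$ to be a Borel set, and all maps to be measurable.

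## 3. The max probability algorithm

Let $\mathcal F_n=\sigma(y_1,\dots,y_n)$, and let
$$q_n(x)=\mathbf P(x\in X^*(\theta)\mid\mathcal F_n).$$
Write $\mathcal I(x)$ for the locations available in one step from $x$, and $\rho(x,x')$ for the shortest-path distance from $x$ to $x'$. This distance is finite for every pair and is zero only when $x=x'$. The agent may wait, that is, $x\in\mathcal I(x)$. The original proof uses this convention tacitly, and an agent cannot converge to a location where it cannot wait.

The algorithm has a hyperparameter $\alpha\in(0,1)$ and maintains a *destination* $\widehat x_n$ and a *threshold* $h_n$.

**Algorithm 1** Max probability algorithm (Mishra et al., 2023)

Choose $\widehat x_0\in\operatorname{argmax}_x q_0(x)$ and put $h_0=\alpha q_0(\widehat x_0)$. For $n=1,2,\dots$:

1. Move to $x_n\in\operatorname{argmin}_{x\in\mathcal I(x_{n-1})}\rho(x,\widehat x_{n-1})$, record $y_n$, and compute $q_n$.
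2. If $q_n(\widehat x_{n-1})\ge h_{n-1}$, keep $\widehat x_n=\widehat x_{n-1}$ and $h_n=h_{n-1}$.
3. Otherwise, *reset*: choose $\widehat x_n\in\operatorname{argmax}_x q_n(x)$ and put $h_n=\alpha q_n(\widehat x_n)$.

In the original notation, $h_n=\alpha q_{k_n}(\widehat x_n)$. A reset may select the same destination again. Ties can be broken by any rule based on the agent's history. If the rule uses an independent random seed, we include the seed in every $\mathcal F_n$.

## 4. Convergence analysis

We work under the two hypotheses of the original theorem.

**Assumption 1.** $\mathbf P(X^*(\theta)\neq\emptyset)=1$.

**Assumption 2.** *There are estimators $E_1,E_2,\dots$ with the following property. For every $\lambda\in\Lambda$, independent samples $z_1,z_2,\dots$ from $L(\,\cdot\,;\lambda)$ satisfy $E_j(z_1,\dots,z_j)\to\lambda$ almost surely.*

Assumption 1 makes the agent come to rest (Lemma 1). Assumption 2 makes failure visible in the data (Lemma 2). Theorem 1 combines the two facts.

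If $Z$ is an $\mathcal F_n$-measurable location, then summing over its possible values gives
$$q_n(Z)=\mathbf P(Z\in X^*(\theta)\mid\mathcal F_n).\tag{1}$$

**Lemma 1.** *Under Assumption 1, $q_n(\widehat x_n)\ge\alpha/c$ almost surely for every $n$, and the expected number of resets is at most $c/(1-\alpha)$.*

**Proof** We have $\sum_x q_n(x)=\mathbf E[\,|X^*(\theta)|\mid\mathcal F_n]\ge1$, so $\max_x q_n(x)\ge1/c$. Every threshold is therefore at least $\alpha/c$. The algorithm maintains $q_n(\widehat x_n)\ge h_n$, which proves the first claim.

Define the *margin* $s_n=q_n(\widehat x_n)-h_n\in[0,1]$. For $n\ge1$,
$$s_n\ \ge\ q_n(\widehat x_{n-1})-h_{n-1}+\frac{1-\alpha}{c}\,\mathbf 1\{\text{reset at time }n\}.\tag{2}$$
Indeed, without a reset the two sides are equal. With a reset, $q_n(\widehat x_{n-1})-h_{n-1}<0$ and $s_n=(1-\alpha)\max_xq_n(x)\ge(1-\alpha)/c$.

By (1), both $q_n(\widehat x_{n-1})$ and $q_{n-1}(\widehat x_{n-1})$ have mean $\mathbf P(\widehat x_{n-1}\in X^*(\theta))$. Taking expectations in (2) thus gives
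$$\frac{1-\alpha}{c}\,\mathbf P(\text{reset at time }n)\ \le\ \mathbf E[s_n]-\mathbf E[s_{n-1}].$$
Summed over $n$, the right side telescopes to at most $1$. ∎

By Lemma 1, the destination is almost surely equal to some location $x_\infty$ from some time on. After that time, each step strictly decreases $\rho(x_n,x_\infty)$ until it is zero, and then the agent waits. Since $\mathbb X$ is finite, there is almost surely a least integer $T\ge0$ such that
$$x_n=\widehat x_n=x_\infty\qquad\text{for all }n>T.\tag{3}$$
It remains to rule out the failure event $B=\{x_\infty\notin X^*(\theta)\}$. Let $\mathcal F_\infty$ consist of the events that agree, up to a null event, with a member of $\sigma(\bigcup_n\mathcal F_n)$. Both $T$ and $x_\infty$ are $\mathcal F_\infty$-measurable.

**Lemma 2.** *Under Assumptions 1 and 2, $B\in\mathcal F_\infty$.*

**Proof** We may generate the measurements in advance. Given $\theta$, draw independent variables $Y_n(x)\sim L(\,\cdot\,;R(x;\theta))$ for all $n\ge1$ and $x\in\mathbb X$, and show the agent only $y_n=Y_n(x_n)$. Since $x_n$ is chosen before any variable with time index $n$ or later is read, this reproduces the joint law in Section 2.

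For each fixed pair $(m,x)$, Assumption 2, applied conditionally on $\theta$, gives
$$E_j(Y_{m+1}(x),\dots,Y_{m+j}(x))\to R(x;\theta)\qquad\text{almost surely as }j\to\infty.$$
There are countably many pairs, so almost surely this holds for all of them at once, and in particular for $(T,x_\infty)$. By (3),
$$R(x_\infty;\theta)=\lim_{j\to\infty}E_j(y_{T+1},\dots,y_{T+j})\qquad\text{almost surely}.$$
The right side is $\mathcal F_\infty$-measurable, and $B=\{R(x_\infty;\theta)\notin S^*\}$. ∎

The last step uses the monotone class theorem (Billingsley, 1995, Theorem 3.4): a family of events that contains an algebra, and is closed under limits of increasing and of decreasing sequences, contains the $\sigma$-algebra generated by that algebra.

**Theorem 1** (Mishra et al., 2023)**.** *In the setting of Sections 2 and 3, let Assumptions 1 and 2 hold. For every $\alpha\in(0,1)$ and every initial location, $x_n$ converges almost surely to a point of $X^*(\theta)$.*

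**Proof** Let $A\in\mathcal F_m$. For $n\ge m$, (1) and Lemma 1 give
$$\mathbf P\big(A\cap\{\widehat x_n\in X^*(\theta)\}\big)=\mathbf E[\mathbf 1_A\,q_n(\widehat x_n)]\ \ge\ \frac{\alpha}{c}\,\mathbf P(A).$$
Let $n\to\infty$. By (3) and bounded convergence,
$$\mathbf P(A\setminus B)\ \ge\ \frac{\alpha}{c}\,\mathbf P(A).\tag{4}$$
Thus (4) holds on the algebra $\bigcup_m\mathcal F_m$. It is preserved under monotone limits in $A$ and is unaffected by null events, so it holds for every $A\in\mathcal F_\infty$. By Lemma 2, we may take $A=B$, which gives $\mathbf P(B)=0$. Together with (3), this proves the theorem. ∎

### 4.1 Comparison with the original proof

Three ideas come from Mishra et al. (2023): the bound $\max_xq_n(x)\ge1/c$, the plan of showing that the destination stabilizes, and the use of Assumption 2 to recover the signal from the data. We have proved what we need of each. The table shows how the rest of their argument is replaced. Lemma numbers in the middle column are theirs.

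| Step | Original proof | This proof |
|---|---|---|
| Each $q_n(x)$ has a limit | Martingale convergence theorem (Lemma 1) | Not needed |
| A recurring destination has a positive limit | Argument by contradiction (Lemma 4) | Not needed |
| The resets stop | An $\epsilon$-window around the limit and two cases (Lemma 5) | Sum of inequality (2) |
| The data determine the signal | A subsequence at random visit times, padded with auxiliary samples, which must be conditionally i.i.d. (Lemma 2) | Deterministic starting times and a countable union |
| The final location is a target | Identification of the limit of $q_n(x)$ with an indicator (Lemmas 1 and 2), then Lemma 4 | $A=B$ in (4) |

## 5. Conclusion

We gave an elementary proof that the max probability algorithm converges to a target, in the finite Bayesian model of Mishra et al. (2023) and under their two assumptions. The proof rests on the two bounds $0\le s_n\le1$ for the margin. The upper bound limits the number of resets, and the lower bound prevents the agent from resting at a wrong location. Our estimate controls the number of resets but not the time between them. A natural next step is to combine it with a quantitative form of Assumption 2 to bound the search time.

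## References

S. Azuma, M. S. Sakar, and G. J. Pappas. Stochastic source seeking by mobile robots. *IEEE Transactions on Automatic Control*, 57(9):2308–2321, 2012.

P. Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

J. L. Doob. *Stochastic Processes*. Wiley, 1953.

J. P. Hespanha, D. Liberzon, and A. S. Morse. Bounds on the number of switchings with scale-independent hysteresis: Applications to supervisory control. In *Proceedings of the 39th IEEE Conference on Decision and Control*, 2000.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

S.-J. Liu and M. Krstic. Stochastic source seeking for nonholonomic unicycle. *Automatica*, 46(9):1443–1453, 2010.

V. Mishra and F. Zhang. A stochastic optimization framework for source seeking with infotaxis-like algorithms. In *IEEE 55th Conference on Decision and Control*, pages 6845–6850, 2016.

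V. Mishra, R. Astudillo, P. Frazier, and F. Zhang. Provably-convergent Bayesian source seeking with mobile agents in multimodal fields. In *NeurIPS 2023 Workshops*, 2023.

A. S. Morse, D. Q. Mayne, and G. C. Goodwin. Applications of hysteresis switching in parameter adaptive control. *IEEE Transactions on Automatic Control*, 37(9):1343–1354, 1992.

M. Vergassola, E. Villermaux, and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445(7126):406–409, 2007.

G. J. Ziavras, Z. Zhang, S. Sundaram, and C. G. Brinton. Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees. arXiv:2610.38256, 2026.

## Appendix A. Additional related work

Our argument touches on work in robotics, control, probability, and machine learning.

In robotics, Ziavras et al. (2026) analyze Bayesian search by a team of sensors with binary detections. They use martingale convergence to show that the belief concentrates on the target, under hypotheses on how often cells are sensed. Their results concern beliefs rather than the agents' positions, and they do not imply Theorem 1.

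In control, keeping a candidate until the evidence against it passes a set level is known as hysteresis switching. Morse et al. (1992) give conditions under which such switching stops, and Hespanha et al. (2000) bound the number of switches in terms of the variation of the signals that drive them. Lemma 1 serves the same purpose for a different rule, with a bound in expectation that comes from Bayesian updating.

Several of our tools are classical in probability. Charging each reset a fixed gain and then bounding the expected total gain is the accounting behind the upcrossing inequality (Doob, 1953). Here the margin lets us apply it directly to the algorithm. The observation that a consistent estimator makes a parameter measurable with respect to the data underlies the posterior consistency theorem of Doob (1949). Extending a relation from finite histories to $\mathcal F_\infty$, and then applying it to the event of interest, follows the usual proofs of zero–one laws.

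In machine learning, drawing every potential measurement in advance, as in Lemma 2, is the random table model of the bandit literature (Lattimore and Szepesvári, 2020, Chapter 4).
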